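# Approximate tracking by localized stirring in a viscous Cahn–Hilliard system with singular potentials, dynamic boundary conditions and unequal viscosities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convective viscous Cahn–Hilliard system with dynamic boundary conditions and singular potentials in a smooth bounded domain $\Omega\subset\mathbb R^3$. The control is a divergence-free velocity of unrestricted size, supported in an arbitrarily small ball. The initial state is of class $H^2$ in the bulk and on the boundary, is separated from the pure phases, and is not a homogeneous equilibrium. We prove that, if the positive bulk and surface viscosities are different, then the order parameter can follow every continuous, mass-preserving path with values in $[-1,1]$ that starts from this state. The approximation is uniform in time and arbitrarily accurate in $L^2(\Omega)\times L^2(\partial\Omega)$. In particular, the system is approximately controllable in any positive time to all such states of the same mass. For the logarithmic potentials the condition on the viscosities is also necessary: if they are equal, all trajectories stay in one compact set, even when the whole fluid is stirred.

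## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$ and outer unit normal $\nu$. The symbols $\nabla_\Gamma$ and $\Delta_\Gamma$ stand for the surface gradient and the Laplace–Beltrami operator. We fix $T>0$ and a nonempty open set $\omega\subset\Omega$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. This paper is about the following tracking problem.

**(TP)** Given $\varepsilon>0$ and a path $\hat\rho\in C^0([0,T];\mathcal K)$ starting at the initial state, find a control $u$ such that
$$\max_{0\le t\le T}\|(\rho,\rho_\Gamma)(t)-\hat\rho(t)\|_{L^2(\Omega)\times L^2(\Gamma)}\le\varepsilon,$$
subject to the state system
$$\partial_t\rho+\nabla\rho\cdot u-\Delta\mu=0\quad\text{in }Q,\tag{1.1}$$
$$\tau_\Omega\partial_t\rho-\Delta\rho+f'(\rho)=\mu\quad\text{in }Q,\tag{1.2}$$
$$\partial_t\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,\quad \mu_{|\Sigma}=\mu_\Gamma\quad\text{on }\Sigma,\tag{1.3}$$
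$$\tau_\Gamma\partial_t\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma,\quad\rho_{|\Sigma}=\rho_\Gamma\quad\text{on }\Sigma,\tag{1.4}$$
$$(\rho,\rho_\Gamma)(0)=(\rho_0,\rho_{0|\Gamma}),\tag{1.5}$$
and to the constraint
$$u\in\mathcal U_\omega(T):=\{u\in C_c^\infty(\omega\times(0,T))^3:\ \operatorname{div}u=0\}.$$
Here $\mathcal K\subset L^2(\Omega)\times L^2(\Gamma)$ is the set of pairs $(v,v_\Gamma)$ with values in $[-1,1]$ and with the same total mass $\int_\Omega v+\int_\Gamma v_\Gamma$ as the initial state.

The system models phase separation in a stirred fluid and on the wall of its container. The unknowns are the order parameter $\rho$ and the chemical potential $\mu$, and $\tau_\Omega,\tau_\Gamma>0$ are the viscosities. The main examples for $f$ and $f_\Gamma$ are the logarithmic potentials
$$c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\tag{1.6}$$
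whose positive constants may differ between bulk and surface. Every solution takes its values in $\mathcal K$. Thus (TP) asks whether mass conservation and the bound $|\rho|\le1$ are the only limits to what a small stirring device can do.

Colli, Gilardi and Sprekels proved the well-posedness of (1.1)–(1.5) in [4]. In [5] they minimized a tracking functional over a bounded set of velocities, and obtained optimal controls and first-order conditions. Double obstacle potentials and vanishing viscosities were treated in [6] and [9], and a nonlocal model in [18]. These works do not determine how closely a target can be tracked.

Global controllability results for Cahn–Hilliard equations are recent. Hernández-Santamaría, Majumdar and de Teresa [11] proved small-time global approximate controllability on the torus for the quartic potential. They follow the method of Agrachev and Sarychev [1] and use an additive source that acts in the whole domain. Multiplicative controls on the torus were studied in [7] for the heat equation and in [16] for fourth-order equations. When the control is a velocity, the known results point towards mixing: suitable flows suppress phase separation [8], and two fixed flows suffice to mix a transported scalar [12]. We are not aware of an earlier global controllability result for a Cahn–Hilliard system whose only control is a localized velocity.

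Our main result is Theorem 6.2. Under the assumptions (A1)–(A3) below, **if $\tau_\Omega\ne\tau_\Gamma$ and $\rho_0$ is not a homogeneous equilibrium, then (TP) is solvable for every $\omega$, $T$, $\hat\rho$ and $\varepsilon$.** For the potentials (1.6) both conditions are necessary (Theorem 6.4 and Remark 2.1). So a velocity supported in a tiny ball can create a prescribed pattern of almost pure phases throughout the container, and an unrelated pattern on the wall, subject only to the total mass. This holds even for convex potentials.

We obtain no bound on the size of the controls. The proof also uses the precise form of (1.2), in which the viscous term contains the partial time derivative and not the material one.

The argument combines three facts.

1. By means of fast oscillations, stirring imitates sources $g$ in (1.1) that are supported in $\omega$. These sources obey the constraint $\int_\Omega g\rho=0$, which reflects incompressibility. We meet it with a reservoir: a small, rapidly varying perturbation of $\rho$ inside $\omega$.
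2. If $\tau_\Omega\ne\tau_\Gamma$, bulk and surface react differently to a rapidly varying chemical potential, and a boundary layer forms. Its dissipation enters the relevant balance law with a favorable sign and fills the reservoir in arbitrarily short time.
3. A source in $\omega$ can give the chemical potential almost any profile outside a set of small measure. On that set the chemical potential may be huge, but $|\rho|\le1$ because the potentials are singular.

The generation of commutators by oscillating inputs is classical [13]. The approximation in the third step is of Runge type and is proved by the duality method of Lax [14] and Malgrange [17]; see [10] for an earlier use of Runge's theorem in control theory. The subdifferential formulation is in the spirit of [3].

Section 2 contains the assumptions and the abstract setting. Sections 3, 4 and 5 establish the three facts above, and Section 6 deals with (TP). The letter $c$ denotes positive constants that may change from line to line and do not depend on the parameters tending to a limit. Subscripts indicate further dependencies.

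## 2 General assumptions and the state system

We put
$$\mathcal H:=L^2(\Omega)\times L^2(\Gamma),\qquad \mathcal V:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma=v_{|\Gamma}\},$$
$$\mathcal W:=\mathcal V\cap(H^2(\Omega)\times H^2(\Gamma)).$$
From now on a pair is denoted by a single letter. We regard it as a function on $\overline\Omega$, equipped with the sum $\mathfrak m$ of the volume and surface measures. The product $(\cdot,\cdot)$, the norms $\|\cdot\|_p$ and mean values refer to $\mathfrak m$. The subspaces with zero mean are $\mathcal H_0$ and $\mathcal V_0$. For an open set $O\subset\Omega$, we let $\mathcal D_0(O)$ be the space of functions in $C_c^\infty(O)$ with zero integral.

The following is assumed throughout.

**(A1)** $\rho_0\in\mathcal W$ and $\|\rho_0\|_\infty<1$. The mean of $\rho_0$ is denoted by $m_0$.

**(A2)** $\tau_\Omega>0$ and $\tau_\Gamma>0$. We abbreviate $\tau:=\tau_\Omega$.

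**(A3)** $f=f_1+f_2$ and $f_\Gamma=f_{\Gamma1}+f_{\Gamma2}$, where $f_1,f_{\Gamma1}\in C^3(-1,1)$ are convex and $f_2,f_{\Gamma2}\in C^3[-1,1]$. Both $f_1'(r)$ and $f_{\Gamma1}'(r)$ tend to $\pm\infty$ as $r\to\pm1$, and $|f_1'|\le c(|f_{\Gamma1}'|+1)$.

**Remark 2.1.** These are the assumptions of [5], with the convexity required in [4] made explicit. They cover (1.6). We call the constant state $m_0$ a *homogeneous equilibrium* if $f'(m_0)=f_\Gamma'(m_0)$. It then solves (1.1)–(1.4) for every $u$, so no control can move it.

Let $\mathcal X$ be the space of divergence-free fields in $L^\infty(Q)^3\cap H^1(0,T;L^3(\Omega)^3)$ that are tangent to $\Gamma$. We quote the following from [4]; see also [5, Sect. 2].

**Theorem 2.2.** *For every $u\in\mathcal X$, the system (1.1)–(1.5) has a unique solution with*
$$\mu\in L^\infty(0,T;\mathcal W),\qquad \rho\in W^{1,\infty}(0,T;\mathcal H)\cap H^1(0,T;\mathcal V)\cap L^\infty(0,T;\mathcal W).$$
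*Moreover, $\rho\in C^0(\overline Q)$ and $\max_{\overline Q}|\rho|<1$.*

A state $y\in\mathcal K\cap\mathcal W$ with $\|y\|_\infty<1$ is called *regular*. Any regular state may serve as initial datum, and all later states are then regular.

**The linear operators.** We set
$$a(v,w):=\int_\Omega\nabla v\cdot\nabla w+\int_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma w_\Gamma,\qquad a(v):=a(v,v).$$
By [4, Lem. 3.1], the associated self-adjoint operator in $\mathcal H$ has domain $\mathcal W$ and is given by $\mathcal Av=(-\Delta v,\partial_\nu v-\Delta_\Gamma v_\Gamma)$. Its inverse $\mathcal N$ on $\mathcal H_0$ satisfies
$$\|\mathcal Nv\|_\infty\le c\|\mathcal Nv\|_{\mathcal W}\le c\|v\|_2.\tag{2.1}$$
For $y\in\mathcal K$ and $\delta\in(0,1)$, the state $(1-\delta)(I+\delta\mathcal A)^{-1}y+\delta m_0$ is regular by the maximum principle. Hence regular states are dense in $\mathcal K$, and also in $\mathcal K\cap\mathcal V$ for the norm of $\mathcal V$.

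Let $\mathcal Tv:=(\tau_\Omega v,\tau_\Gamma v_\Gamma)$. On $\mathcal H_0$ we use the equivalent inner product and norm
$$\langle v,w\rangle:=(\mathcal Tv+\mathcal Nv,w),\qquad\|v\|:=\langle v,v\rangle^{1/2}.$$
We define $G:=\mathcal T^{-1}(\mathcal T^{-1}+\mathcal A)^{-1}:\mathcal V^*\to\mathcal H$. Thus $z=Gg$ means that $\mathcal Tz\in\mathcal V$ and $z+\mathcal A\mathcal Tz=g$. The operator $G$ is compact, and it is symmetric on functions supported in $\Omega$. If $g$ has zero mean, then $Gg\in\mathcal H_0$ and
$$\langle Gg,v\rangle=(g,\mathcal Nv)\quad\text{for }v\in\mathcal H_0.\tag{2.2}$$
For $g,\psi\in\mathcal D_0(\Omega)$, $\ell:=\psi-\tau\Delta\psi$ and $v\in\mathcal H_0$, it follows that
$$\tau(v,g)=\langle v,g-Gg\rangle,\qquad G\ell=\psi,\qquad (v,\ell)=-\langle v,\Delta\psi\rangle.\tag{2.3}$$
For a divergence-free $u\in C_c^\infty(\Omega)^3$ we put $B_u\rho:=-G\operatorname{div}(\rho u)$. This is a compact operator on $\mathcal H_0$ of norm at most $c\|u\|_\infty$. Operators on $\mathcal H_0$ are extended to $\mathcal H$ by letting them vanish on constants, as $B_u$ does.

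**The energy.** Let $\Pi(v):=\int_\Omega f(v)+\int_\Gamma f_\Gamma(v_\Gamma)$ for $v\in\mathcal K$, where the potentials are extended to $\pm1$ by their limits. On $m_0+\mathcal H_0$ we define $E:=\frac12a+\Pi$ in $\mathcal K\cap\mathcal V$ and $E:=+\infty$ elsewhere. This functional is lower semicontinuous and bounded below, and $\Pi+\frac L2\|\cdot-m_0\|^2$ is convex for some $L\ge0$. Its subdifferential with respect to $\langle\cdot,\cdot\rangle$ is described as follows: $\zeta\in\partial E(\rho)$ if and only if $E(\rho)<\infty$ and
$$\langle\zeta,\rho-y\rangle\ge a(\rho,\rho-y)+\Pi(\rho)-\Pi(y)-\tfrac L2\|\rho-y\|^2\quad\text{for all }y\in\mathcal K\cap\mathcal V.$$
We need two consequences. If $y\in\mathcal K\cap\mathcal V$ and $\|y\|_\infty\le1-\delta$, then
$$\langle\zeta,\rho-y\rangle\ \ge\ a(\rho,\rho-y)-c_\delta\ \ge\ -\tfrac14a(y)-c_\delta.\tag{2.4}$$
If $\zeta_i\in\partial E(\rho_i)$ for $i=1,2$, then
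$$\langle\zeta_1-\zeta_2,\rho_1-\rho_2\rangle\ge a(\rho_1-\rho_2)-L\|\rho_1-\rho_2\|^2.\tag{2.5}$$

Let $y_0$ be regular. Let $\Phi:(0,h)\times\mathcal K\to\mathcal H_0$ be bounded, measurable in time, and uniformly Lipschitz continuous in the state. By [2, Ch. III], the problem
$$\rho'+\zeta=\Phi(t,\rho),\qquad\zeta\in\partial E(\rho),\qquad\rho(0)=y_0\tag{2.6}$$
has a unique solution $\rho\in H^1(0,h;\mathcal H)$, and
$$\int_0^h\|\rho'\|^2\le2(E(y_0)-\inf E)+\int_0^h\|\Phi(t,\rho)\|^2.\tag{2.7}$$
Suppose that $\rho_1,\rho_2$ are solutions for $\Phi_i(t,\rho)=C_i(t)\rho$, with $C_i\in L^\infty(0,h;\mathcal L(\mathcal H_0))$. Then (2.5), the boundedness of $\mathcal K$ and Gronwall's lemma give
$$\max_{[0,h]}\|\rho_1-\rho_2\|\le \exp\Big(Lh+\int_0^h\|C_1\|\Big)\Big(\|\rho_1(0)-\rho_2(0)\|+c\int_0^h\|C_1-C_2\|\Big).\tag{2.8}$$

For $u\in\mathcal U_\omega(h)$, the solution of Theorem 2.2 is the solution of (2.6) with $\Phi(t,\rho)=B_{u(t)}\rho$. To see this, take $v\in\mathcal V_0$, test (1.1), (1.3) by $\mathcal Nv$ and (1.2), (1.4) by $v$, and add.

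For regular states we write $y_0\rightsquigarrow y_1$ if the following holds: for every $\eta>0$ there are $h\in(0,\eta)$ and $u\in\mathcal U_\omega(h)$ such that the solution starting from $y_0$ satisfies
$$\|\rho(h)-y_1\|\le\eta,\qquad\max_{[0,h]}\|\rho-y_0\|\le\|y_1-y_0\|+\eta.$$

**Remark 2.3.** Finitely many such transitions can be concatenated with an arbitrarily small total error. One chooses the controls in reverse order. Once the later controls are fixed, (2.8) determines the accuracy required of the preceding transition.

## 3 Averaging of oscillating velocities

For $e,\ell\in\mathcal D_0(\omega)$ we define
$$C_{e,\ell}\,\rho:=(\rho,\ell)\,Ge-(\rho,e)\,G\ell.$$
This operator corresponds to the source $(\rho,\ell)e-(\rho,e)\ell$ in (1.1). In this section we show that stirring can imitate it.

**Lemma 3.1.** *The set $\omega$ contains an open ball $\omega'$ with the following property. Let $\omega_1,\omega_2\subset\omega'$ be disjoint open balls, $e\in\mathcal D_0(\omega_1)$ and $\ell\in\mathcal D_0(\omega_2)$. Then $C_{e,\ell}$ is a limit in $\mathcal L(\mathcal H_0)$ of finite sums of commutators $[B_u,B_v]=B_uB_v-B_vB_u$, with divergence-free $u,v\in C_c^\infty(\omega')^3$.*

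PROOF: **The kernel of $G$.** The distribution kernel $k(x,x')$ of $G$ on $\Omega\times\Omega$ is symmetric, and $(1-\tau\Delta_x)k$ is the Dirac kernel. Hence
$$k(x,x')=\frac{\exp(-|x-x'|/\sqrt\tau)}{4\pi\tau|x-x'|}+k_0(x,x'),$$
where $k_0$ is smooth because $(2-\tau\Delta_x-\tau\Delta_{x'})k_0=0$. With $\mathbf n:=(x-x')/|x-x'|$, the matrix $H:=(\partial_{x_i}\partial_{x'_j}k)$ satisfies
$$4\pi\tau|x-x'|^3H(x,x')=I-3\,\mathbf n\otimes \mathbf n+O(|x-x'|),$$
locally uniformly in $\Omega$. We choose $\omega'$ so small that $H(x,x')$ is invertible for all $x\ne x'$ in $\omega'$.

**The commutators.** Let $U$ and $V$ be smooth fields of antisymmetric matrices, compactly supported in $\omega_1$ and $\omega_2$, respectively. The vector field with components $u_j:=\sum_i\partial_iU_{ij}$ is divergence-free, and
$$D_U\rho:=\operatorname{div}(U\nabla\rho)=u\cdot\nabla\rho.$$
Define $v$ and $D_V$ in the same way. For $P\in C_c^\infty(\omega_1\times\omega_2;\mathbb R^{3\times3})$, let $T_P$ be the integral operator with kernel $\sum_{i,j}\partial_{x_i}\partial_{x_j'}P_{ij}$.

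Two integrations by parts show that $D_UGD_V=T_P$ for $P=U(x)H(x,x')V(x')$. Since $D_U,D_V$ are skew-symmetric and $k$ is symmetric, $D_VGD_U$ is the $L^2(\Omega)$-adjoint $T_P^*$. Thus
$$[B_u,B_v]=G(T_P-T_P^*).$$

On the other hand, write $e=\operatorname{div}\mathbf e$ and $\ell=\operatorname{div}\mathbf l$ with $\mathbf e\in C_c^\infty(\omega_1)^3$ and $\mathbf l\in C_c^\infty(\omega_2)^3$. Then
$$C_{e,\ell}=G(T_{P_0}-T_{P_0}^*)\quad\text{for }P_0:=\mathbf e(x)\otimes\mathbf l(x').$$
It therefore suffices to approximate $P_0$ in $C^2$ by finite sums of matrices $UHV$.

**Linear algebra.** Let $\mathbf b_1,\mathbf b_2,\mathbf b_3$ be the standard basis, and let $A_i$ be the matrix of $w\mapsto\mathbf b_i\times w$. The nine matrices $A_iA_j=\mathbf b_j\otimes\mathbf b_i-\delta_{ij}I$ form a basis of $\mathbb R^{3\times3}$. If $H$ is invertible, then $A\mapsto HAH^{T}$ is a bijection of the antisymmetric matrices. Hence the matrices $A_iHA_j=A_i(HA_jH^T)H^{-T}$ form a basis as well. Consequently,
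$$P_0=\sum_{i,j}\phi_{ij}(x,x')\,A_iH(x,x')A_j\quad\text{with }\phi_{ij}\in C_c^\infty(\omega_1\times\omega_2).$$
We conclude by the density of $C_c^\infty(\omega_1)\otimes C_c^\infty(\omega_2)$ in $C_c^\infty(\omega_1\times\omega_2)$. ∎

Shrinking $\omega$ only makes (TP) harder. *We therefore assume from now on that $\omega=\omega'$.*

**Theorem 3.2.** *Let $e,\ell$ be as in Lemma 3.1, let $y_0$ be regular, and let $\gamma\in L^\infty(0,h)$. Then the solution of*
$$\rho'+\zeta=\gamma(t)\,C_{e,\ell}\,\rho,\qquad\zeta\in\partial E(\rho),\qquad\rho(0)=y_0\tag{3.1}$$
*is a limit in $C^0([0,h];\mathcal H)$ of solutions of the state system with initial datum $y_0$ and controls in $\mathcal U_\omega(h)$.*

PROOF: We approximate $\gamma$ in $L^1(0,h)$ by products of two functions in $C_c^\infty(0,h)$. By Lemma 3.1 and (2.8), we may then replace $\gamma C_{e,\ell}$ by
$$C(t)=\sum_{i=1}^N[B_{2i-1}(t),B_{2i}(t)],\qquad B_j(t):=B_{u_j(t)},\quad u_j\in\mathcal U_\omega(h).$$
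Let $\alpha_{2i-1}(s):=\sqrt{2/i}\,\sin(is)$ and $\alpha_{2i}(s):=\sqrt{2/i}\,\cos(is)$. The mean values $c_{jk}$ of $\alpha_j\alpha_k'$ form an antisymmetric matrix, and $C=-\sum_{j,k}c_{jk}B_jB_k$. We put
$$u^n:=\partial_t\Big(\frac1n\sum_j\alpha_j(n^2t)u_j\Big)\in\mathcal U_\omega(h),\qquad\Theta_n:=\frac1n\sum_j\alpha_j(n^2t)B_j.$$
The corresponding state solves $\rho_n'+\zeta_n=\Theta_n'\rho_n$. By (2.7), the norms of $\rho_n'$ and $\zeta_n$ in $L^2(0,h;\mathcal H)$ are at most $cn$.

**First estimate.** By (2.4), there is a constant $c_0$ such that
$$d_n:=\langle\zeta_n,\rho_n-m_0\rangle+c_0\ge1.$$
Put $D_n:=\int_0^hd_n$. For $v\in\mathcal W\cap\mathcal H_0$, we apply (2.4) with $y=m_0\pm\kappa v$ and a small $\kappa>0$. This gives $|\langle\zeta_n,v\rangle|\le c_vd_n$. A compact set $\mathcal C\subset\mathcal H_0$ has a finite $\eta$-net of such elements $v$. Therefore
$$\frac1n\int_0^h\sup_{v\in\mathcal C}|\langle\zeta_n,v\rangle|\le c\eta+\frac{c_\eta D_n}n\quad\text{for every }\eta>0.\tag{3.2}$$

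**Second estimate.** Fix $y\in H^1(0,h;\mathcal H)$ with values in $\mathcal K$, and let $\Theta_n^*$ be the adjoint for $\langle\cdot,\cdot\rangle$. Integrating by parts and using the equation, we obtain
$$\begin{aligned}\int_0^t\langle\Theta_n'\rho_n,\rho_n-y\rangle={}&\langle\Theta_n\rho_n,\rho_n-y\rangle(t)+\int_0^t\langle\Theta_n\rho_n,y'\rangle\\&+\int_0^t\langle\zeta_n,\Theta_n^*(\rho_n-y)+\Theta_n\rho_n\rangle\\&-\int_0^t\big(\langle\Theta_n\Theta_n'\rho_n,\rho_n-y\rangle+\langle\Theta_n\rho_n,\Theta_n'\rho_n\rangle\big).\end{aligned}$$
The first two terms are $O(1/n)$. The operators $B_j(t)$ are compact and depend continuously on $t$. Hence $n(\Theta_n^*(\rho_n-y)+\Theta_n\rho_n)$ stays in a fixed compact set, and (3.2) bounds the third term.

Up to $O(1/n)$, the last term equals $-\sum_{j,k}\int_0^t(\alpha_j\alpha_k')(n^2s)\,q_{jk}(s)\,ds$, where
$$q_{jk}:=\langle B_jB_k\rho_n,\rho_n-y\rangle+\langle B_j\rho_n,B_k\rho_n\rangle.$$
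We have $|q_{jk}|\le c$ and $\|q_{jk}'\|_{L^1(0,h)}\le cn$, and $\alpha_j\alpha_k'-c_{jk}$ has a bounded primitive. Another integration by parts thus replaces $\alpha_j\alpha_k'$ by $c_{jk}$, with an error $O(1/n)$. The second part of $q_{jk}$ is symmetric in $j,k$ and drops out. Altogether, uniformly in $t$,
$$\Big|\int_0^t\langle(\Theta_n'-C)\rho_n,\rho_n-y\rangle\Big|\le c\eta+\frac{c_\eta(1+D_n)}n.\tag{3.3}$$

**Passage to the limit.** We test the equation by $\rho_n-m_0$ and use (3.3) with $y=m_0$ and $\eta=1$. This yields $D_n\le c+cD_n/n$, so $D_n$ is bounded. Hence the left-hand side of (3.3) tends to zero uniformly in $t$.

Now we take $y=\rho$ and test the difference of the two equations by $\rho_n-\rho$. By (2.5),
$$\|(\rho_n-\rho)(t)\|^2\le c\int_0^t\|\rho_n-\rho\|^2+o(1).$$
Gronwall's lemma finishes the proof. ∎

## 4 The effect of unequal viscosities

In this section and the next, we assume that $\tau_\Omega\ne\tau_\Gamma$. We first study the linear response to a source of high frequency. Bilinear forms are extended bilinearly to complex functions.

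**Lemma 4.1.** *For every open ball $\omega_1\subset\Omega$ there is $e\in\mathcal D_0(\omega_1)$ such that the complex solution $z_\lambda\in\mathcal V_0$ of*
$$i\lambda\langle z_\lambda,v\rangle+a(z_\lambda,v)=i\lambda\langle Ge,v\rangle\quad\text{for all }v\in\mathcal V_0\tag{4.1}$$
*satisfies, for all large $\lambda$,*
$$a(z_\lambda,\overline{z_\lambda})\ge c^{-1}\lambda^{1/2},\qquad\|z_\lambda\|_\infty\le c\,\lambda^{3/16}.$$

PROOF: Let $\varphi(x):=\exp(x_1/\sqrt\tau)$, and choose $e\in\mathcal D_0(\omega_1)$ with $\int_\Omega e\varphi\neq0$. The function $M:=\mathcal TGe\in\mathcal W$ solves
$$M/\tau-\Delta M=e\ \text{ in }\Omega,\qquad M_\Gamma/\tau_\Gamma+\partial_\nu M-\Delta_\Gamma M_\Gamma=0\ \text{ on }\Gamma.$$
If $M_\Gamma$ vanished, so would $\partial_\nu M$, and Green's formula would give $\int_\Omega e\varphi=0$. Thus $M_\Gamma\ne0$. The surface component of $Ge$ therefore differs from the trace of its bulk component by
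$$J:=(\tau_\Gamma^{-1}-\tau_\Omega^{-1})M_\Gamma\ne0.$$

**The lower bound.** For small $\delta>0$, let $z^\delta\in\mathcal V_0$ be obtained by subtracting the mean from
$$\Big(\tau_\Omega^{-1}+(\tau_\Gamma^{-1}-\tau_\Omega^{-1})\big(1-\operatorname{dist}(\cdot,\Gamma)/\delta\big)^+\Big)M.$$
Then $\|z^\delta-Ge\|\le c\delta^{1/2}$ and $a(z^\delta)\le c/\delta$.

Let $A_0$ be the self-adjoint operator of the form $a$ in $(\mathcal H_0,\langle\cdot,\cdot\rangle)$. We have $Ge-z_\lambda=A_0(i\lambda+A_0)^{-1}Ge$. Since $|s/(i\lambda+s)|\le\min\{1,(s/\lambda)^{1/2}\}$ for $s\ge0$, the choice $\delta=\lambda^{-1/2}$ gives
$$\|z_\lambda-Ge\|\le c\delta^{1/2}+c(\lambda\delta)^{-1/2}\le c\lambda^{-1/4}.\tag{4.2}$$
Let $r_\lambda\in H^1(\Omega)$ be the bulk component of $z_\lambda-Ge$. As $z_\lambda\in\mathcal V$, (4.2) shows that the trace of $r_\lambda$ tends to $J$ in $L^2(\Gamma)$. The trace inequality
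$$\|r_\lambda\|^2_{L^2(\Gamma)}\le c\|r_\lambda\|_{L^2(\Omega)}\|r_\lambda\|_{H^1(\Omega)}$$
and (4.2) then imply $\|r_\lambda\|_{H^1(\Omega)}\ge c^{-1}\lambda^{1/4}$. This proves the lower bound.

**The upper bound.** By (2.2), equation (4.1) means that $z:=z_\lambda\in\mathcal W$ solves
$$i\lambda\mathcal Tz+\mathcal Az=i\lambda M_\lambda,\qquad M_\lambda:=\mathcal N(e-z)+\operatorname{mean}(\mathcal Tz).$$
By (2.1) and (4.2), $\|M_\lambda\|_\infty\le c$. We test by $|z|^6\overline z$. The number $\alpha:=a(z,|z|^6\overline z)$ is the integral of
$$|z|^6|\nabla z|^2+6|z|^4(\overline z\nabla z)\cdot\operatorname{Re}(\overline z\nabla z)$$
plus the analogous surface integral, so $|\operatorname{Im}\alpha|\le3\operatorname{Re}\alpha$. The real part of the tested equation gives $\operatorname{Re}\alpha\le c\lambda\|z\|_8^7$. The imaginary part then gives $\lambda\|z\|_8^8\le c\lambda\|z\|_8^7$. Hence $\|z\|_8\le c$.

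Now let $R_\lambda:=(\lambda\mathcal T+\mathcal A)^{-1}$ for $\lambda\ge1$. The maximum principle yields $\|R_\lambda g\|_\infty\le c\lambda^{-1}\|g\|_\infty$. Moreover,
$$\lambda\|R_\lambda g\|_2+\|R_\lambda g\|_{\mathcal W}\le c\|g\|_2.$$
Agmon's inequality $\|v\|_\infty\le c\|v\|_2^{1/4}\|v\|_{\mathcal W}^{3/4}$ thus gives $\|R_\lambda g\|_\infty\le c\lambda^{-1/4}\|g\|_2$. By the Riesz–Thorin theorem,
$$\|R_\lambda g\|_\infty\le c\lambda^{-13/16}\|g\|_8.$$
It remains to note that $z=\lambda R_\lambda(iM_\lambda+(1-i)\mathcal Tz)$. ∎

The next result fills the reservoir. It places no restriction on the size of $\nabla\psi$.

**Theorem 4.2.** *Let $\omega_1,\omega_2\subset\omega$ be disjoint open balls, let $y_0$ be regular, and let $\psi\in\mathcal D_0(\omega_2)$. Put $\ell:=\psi-\tau\Delta\psi$. If*
$$\|y_0\|_\infty+\|\psi\|_\infty<1\quad\text{and}\quad p_0:=(y_0,\ell)>0,$$
*then $y_0\rightsquigarrow y_0+\psi$.*

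PROOF: Take $e$ from Lemma 4.1 and put $\Lambda:=(\psi,\ell)>0$. Since the supports are disjoint, $(Ge,\ell)=(e,\psi)=0$. For large $\lambda$ we define
$$\theta(t):=\lambda^{-1/5}\sin\lambda t,\qquad z(t):=\lambda^{-1/5}\operatorname{Im}\big(\exp(i\lambda t)z_\lambda\big),\qquad h:=\lambda^{-1/20}.$$
Then $\langle z',v\rangle+a(z,v)=\theta'\langle Ge,v\rangle$ for all $v\in\mathcal V_0$. The mean of $a(z)$ over a period is $\frac12\lambda^{-2/5}a(z_\lambda,\overline{z_\lambda})$. Hence Lemma 4.1 gives
$$\sup_t\|z(t)\|_\infty\le c\lambda^{-1/80}\to0,\qquad\int_0^ha(z)\ge c^{-1}\lambda^{1/20}\to\infty.\tag{4.3}$$

Let $\rho$ solve (2.6) on $[0,h]$ with
$$\Phi(t,\rho):=\frac{\theta'(t)}{\max\{(\rho,\ell),p_0/2\}}\,C_{e,\ell}\,\rho.$$
With $p(t):=(\rho(t),\ell)$, it solves (3.1) for the bounded function $\gamma:=\theta'/\max\{p,p_0/2\}$. Put $b(t):=-\int_0^t\gamma\,(\rho,e)$. Let $t_\lambda\in(0,h]$ be the largest time such that $p\ge p_0/2$ and $|b|\le1$ on $[0,t_\lambda]$. On this interval,
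$$\rho'+\zeta=\theta'Ge+b'\psi,\qquad p\,b'=-\theta'(\rho,e).\tag{4.4}$$
Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform on $[0,t_\lambda]$. We repeatedly use that $|a(v,w)|\le\|\mathcal Av\|_2\|w\|_2$ for $v\in\mathcal W$ and $w\in\mathcal V$.

**First estimate.** Set $v:=\rho-y_0-b\psi$ and $w:=v-z$. Then
$$\tfrac12\tfrac d{dt}\|w\|^2+\langle\zeta,w\rangle=a(z,w).$$
For a small fixed $\kappa>0$ and large $\lambda$, the states $y=y_0+b\psi+z\pm\kappa\Delta\psi$ are uniformly separated from $\pm1$. Applying (2.4) with both signs, we find
$$\langle\zeta,w\rangle-\kappa|\langle\zeta,\Delta\psi\rangle|\ge a(\rho,w)-c\ge a(w)+a(z,w)-c.$$
Since $w(0)=-z(0)\to0$ and $h\to0$, integration yields
$$\|w(t)\|^2+\int_0^ta(w)+\int_0^t|\langle\zeta,\Delta\psi\rangle|=o(1).\tag{4.5}$$
In particular, $\|v\|=o(1)$.

**Second estimate.** We now estimate
$$W(t):=\int_0^t\theta'(\rho,e)=o(1)-\int_0^t\theta\,(v',e).$$
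We test $v'+\zeta=\theta'Ge$ by $v-\theta e$. By (2.3), $\langle v',e\rangle=\tau(v',e)+\langle v',Ge\rangle$. This leads to the identity
$$\tau\theta\,(v',e)=\frac d{dt}\Big(\frac12\|v\|^2-\theta\langle Ge,v\rangle+\frac{\theta^2}2\langle Ge,e\rangle\Big)+\langle\zeta,v-\theta e\rangle.$$
The expression in parentheses is $o(1)$. By (2.4) with $y=y_0+b\psi+\theta e$,
$$\langle\zeta,v-\theta e\rangle\ge a(\rho,v-\theta e)-c\ge a(v)-c\ge\tfrac12a(z)-a(w)-c.$$
In view of (4.5), it follows that
$$-\tau W(t)\ge\frac12\int_0^ta(z)-o(1).\tag{4.6}$$

**Conclusion.** From (4.4) and (2.3) we get $p'=\Lambda b'+\langle\zeta,\Delta\psi\rangle$. We also have $|p|\le\|\ell\|_1$ and $pb'=-W'$. Hence (4.5) and (4.6) imply
$$p=p_0+\Lambda b+o(1),$$
$$p(t)^2=p_0^2-2\Lambda W(t)+o(1)\ge p_0^2+\frac\Lambda\tau\int_0^ta(z)-o(1).$$
Since $p$ is bounded, (4.3) forces $t_\lambda<h$ for large $\lambda$. The same relations show that $p\ge p_0-o(1)$ and $b\ge-o(1)$. By the maximality of $t_\lambda$, the only remaining possibility is $b(t_\lambda)=1$.

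Thus $\rho(t_\lambda)\to y_0+\psi$ and $\|\rho-y_0\|\le\|\psi\|+o(1)$ on $[0,t_\lambda]$, while $t_\lambda\to0$. We fix a large $\lambda$ and apply Theorem 3.2 on $[0,t_\lambda]$. ∎

## 5 Control outside the stirring region

Let $S$ be the union of $\Gamma$ and finitely many pairwise disjoint closed balls contained in $\Omega$. The open set $\Omega\setminus S$ is connected.

**Lemma 5.1.** *Let $\omega_1\subset\Omega\setminus S$ be an open ball. Every function in $C^0(S)$ that is constant on each of the closed balls is a uniform limit on $S$ of functions $\mathcal Ne+k$, with $e\in\mathcal D_0(\omega_1)$ and $k\in\mathbb R$.*

PROOF: Let $\mathfrak n$ be a finite signed measure on $S$ that annihilates all the functions $\mathcal Ne+k$. Since $\mathfrak n(S)=0$, (2.1) provides some $\phi\in\mathcal H$ with
$$\int v\,d\mathfrak n=(\phi,\mathcal Av)\quad\text{for all }v\in\mathcal W.$$
The function $\phi$ is harmonic in $\Omega\setminus S$ and constant in $\omega_1$, hence constant in $\Omega\setminus S$. As $\mathcal Av$ has zero mean, we may take this constant to be zero.

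It follows that $\int v\,d\mathfrak n=0$ for every smooth $v$ that is constant on each ball and satisfies $\partial_\nu v=\Delta_\Gamma v_\Gamma$ on $\Gamma$. The constants and the smooth trace of such a function can be prescribed freely. The Hahn–Banach theorem gives the claim. ∎

Under a very strong source, only the constraint $\rho\in\mathcal K$ remains of the energy. We are led to the problem
$$\sigma(s)\in\mathcal K,\qquad\langle Ge-\sigma',v-\sigma\rangle\le0\ \ \text{for all }v\in\mathcal K,\qquad\sigma(0)=y_0.\tag{5.1}$$
It has a unique solution $\sigma\in W^{1,\infty}(0,1;\mathcal H)$ by [2, Ch. III].

**Lemma 5.2.** *Let $y_0,y_1$ be regular. There are $c,\eta_0>0$, independent of $S$ and $e$, with the following property. Suppose that $0<\eta\le\eta_0$, $e\in\mathcal D_0(\Omega)$, $k\in\mathbb R$, and*
$$|\Omega\setminus S|\le\eta,\qquad|\mathcal Ne+k-(\mathcal T+\mathcal N)(y_1-y_0)|\le\eta\ \text{ on }S.\tag{5.2}$$
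*Then $d(s):=\sigma(s)-y_0-s(y_1-y_0)$ satisfies*
$$\|d(s)\|+\|d(s)\|_{L^\infty(S)}\le c\sqrt\eta\quad\text{for }0\le s\le1.\tag{5.3}$$
*Moreover, $\langle Ge-\sigma',v\rangle=0$ a.e. in $(0,1)$ for every $v\in\mathcal H_0$ that vanishes outside $S$.*

PROOF: Put $\xi:=\mathcal Ne-(\mathcal T+\mathcal N)\sigma'$, so that $\langle Ge-\sigma',v\rangle=(\xi,v)$ for $v\in\mathcal H_0$. In (5.1) we may perturb $\sigma(s)$ by small bounded functions with zero mean that are supported in $\{|\sigma(s)|\le1-\delta\}$. Hence $\xi(s)$ equals a constant $\kappa(s)$ on $\{|\sigma(s)|<1\}$. On the complement of this set, $\sigma'=0$ almost everywhere.

Since $\sigma'$ has zero mean, it follows that $|\kappa|\le\|\mathcal N(e-\sigma')\|_\infty$ whenever $\{|\sigma(s)|<1\}$ has positive measure. By (2.1), $\sigma'$ is bounded. In particular, $s\mapsto\sigma(s)$ is continuous for the norm $\|\cdot\|_\infty$.

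Let $s_*\in(0,1]$ be maximal such that $\|\sigma(s)\|_{L^\infty(S)}<1$ for $s<s_*$. For $s\le s_*$, we integrate the identity $\xi=\kappa$ on $S$ over $(0,s)$. By (5.2), there is a number $k(s)$ with
$$|(\mathcal T+\mathcal N)d(s)-k(s)|\le\eta\quad\text{on }S.\tag{5.4}$$
As $|d|\le2$, both $\|(\mathcal T+\mathcal N)d\|_\infty$ and $|k(s)|$ are at most $c$. We split the following integral into the parts over $S$ and $\Omega\setminus S$ and obtain
$$\|d\|^2=\big((\mathcal T+\mathcal N)d-k(s),d\big)\le c\eta.$$
By (2.1), $\|\mathcal Nd\|_\infty\le c\sqrt\eta$. Integrating (5.4) over $\Gamma$ gives $|k(s)|\le c\sqrt\eta$. Then (5.4) yields (5.3) for $s\le s_*$.

If $\eta_0$ is small, this estimate implies $\|\sigma(s_*)\|_{L^\infty(S)}<1$, so $s_*=1$. The last assertion holds because $\xi$ is constant on $S$. ∎

We call a regular state $y$ *active* if $y-\tau\Delta y$ is not constant in $\omega$. Equivalently, $(y,\psi-\tau\Delta\psi)\ne0$ for some $\psi\in\mathcal D_0(\omega)$.

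**Theorem 5.3.** *If $y_0$ is active and $y_1$ is regular, then $y_0\rightsquigarrow y_1$.*

PROOF: Fix a small $\eta>0$.

**Choice of the source.** Since $\omega$ is connected, it contains a point $x^*$ such that $y_0-\tau\Delta y_0$ is not constant in any neighborhood of $x^*$. Both components of $(\mathcal T+\mathcal N)(y_1-y_0)$ are uniformly continuous. By Vitali's covering theorem, we can choose $S$ such that:

- $|\Omega\setminus S|\le\eta$, and one of the balls is centered at $x^*$;
- the balls are smaller than $\omega$, and $(\mathcal T+\mathcal N)(y_1-y_0)$ oscillates by at most $\eta/2$ on each of them.

There are then open balls $\omega_1\subset\omega\setminus S$ and $\omega_2\subset\omega\cap S$, with $x^*\in\omega_2$. Lemma 5.1 provides $e\in\mathcal D_0(\omega_1)$ and $k$ satisfying (5.2). Let $\sigma$ solve (5.1).

**Choice of the reservoir.** We pick $\psi\in\mathcal D_0(\omega_2)$ such that, with $\ell:=\psi-\tau\Delta\psi$,
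$$\|\psi\|_\infty<\eta,\qquad\Lambda:=\|\psi\|_2^2+\tau\|\nabla\psi\|_2^2>4\|e\|_1,\qquad p_0:=(y_0,\ell)>0.$$
Rapidly oscillating functions satisfy the first two conditions, which define an open symmetric set. The functional $\psi\mapsto p_0$ is linear and nonzero, so the third condition can be met as well. By Theorem 4.2,
$$y_0\rightsquigarrow y_0+\psi.\tag{5.5}$$

We have $(Ge,\ell)=(e,\psi)=0$. By (2.3) and Lemma 5.2,
$$(Ge-\sigma',\ell)=-\langle Ge-\sigma',\Delta\psi\rangle=0.$$
Hence $(\sigma(s),\ell)=p_0$ for all $s$. We define $p>0$ and $b$ on $[0,1]$ by
$$p(s)^2:=(p_0+\Lambda)^2-2\Lambda\int_0^s(\sigma,e),\qquad p=p_0+\Lambda b.$$
This is possible because $|(\sigma,e)|\le\|e\|_1<\Lambda/4$. We obtain $b(0)=1$, $|b-1|\le1/2$ and $pb'=-(\sigma,e)$.

Put $r:=\sigma+b\psi$ and $\gamma:=1/p$. By (5.3), $r$ takes its values in $\mathcal K$ if $\eta$ is small. Since $(r,\ell)=p$ and $(r,e)=(\sigma,e)$, we have $\gamma C_{e,\ell}\,r-r'=Ge-\sigma'$. Moreover, $\langle Ge-\sigma',\psi\rangle=0$. Therefore (5.1) gives
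$$\langle\gamma C_{e,\ell}\,r-r',v-r\rangle\le0\ \ \text{for all }v\in\mathcal K,\qquad r(0)=y_0+\psi.\tag{5.6}$$

**The fast limit.** For $h\in(0,1)$, let $\rho$ solve (3.1) on $[0,h]$ with the coefficient $h^{-1}\gamma(t/h)$ and the initial datum $y_0+\psi$. Then $\rho_h(s):=\rho(hs)$ satisfies
$$\rho_h'+h\zeta_h=\gamma C_{e,\ell}\,\rho_h,\qquad\zeta_h\in\partial E(\rho_h).$$
In this step $\eta$, $e$ and $\psi$ are fixed, and the constants may depend on them. By (2.7), $h\zeta_h$ is bounded in $L^2(0,1;\mathcal H)$.

Given $\delta>0$, choose a step function $\tilde r$ with regular values and $\sup\|r-\tilde r\|\le\delta$. By (2.4), $\langle\zeta_h,\rho_h-\tilde r\rangle\ge-c_\delta$. Using (5.6) with $v=\rho_h$, we find
$$\tfrac12\tfrac d{ds}\|\rho_h-r\|^2\le c\|\rho_h-r\|^2+c_\delta h+\delta\|h\zeta_h\|.$$
We apply Gronwall's lemma, let $h\to0$, and then let $\delta\to0$. This shows that $\rho_h\to r$ in $C^0([0,1];\mathcal H)$.

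**Conclusion.** By (5.3),
$$\|r(s)-y_0-s(y_1-y_0)\|\le c\sqrt\eta,$$
with $c$ independent of $\eta$. We fix a small $h$ and apply Theorem 3.2. This gives a control whose trajectory starts at $y_0+\psi$ and runs along the segment from $y_0$ to $y_1$ with an error at most $c\sqrt\eta$. We precede it by the transition (5.5), as in Remark 2.3. Since $\|\psi\|\le c\eta$ and $\eta$ is arbitrarily small, the assertion follows. ∎

## 6 The tracking problem

We first remove the assumption that the initial state is active.

**Lemma 6.1.** *Let $\tau_\Omega\ne\tau_\Gamma$, and let $y_0,y_1$ be regular. If $y_0$ is not a homogeneous equilibrium, then $y_0\rightsquigarrow y_1$.*

PROOF: By Theorem 5.3, it suffices to reach an active state in arbitrarily short time while staying arbitrarily close to $y_0$.

**Unique continuation.** We claim that the solution with $u=0$ is nonconstant in $\omega$ at arbitrarily small times. Suppose instead that $\rho$ is independent of $x$ in $\omega\times(0,h)$. Then so is $\mu$, by (1.2), and (1.1) shows that $\rho=r$ and $\mu=f'(r)$ there, for a constant $r$.

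The functions $v_1:=\rho-r$ and $v_2:=\tau(\mu-f'(r))-v_1$ vanish in $\omega\times(0,h)$. In $\Omega\times(0,h)$ they satisfy
$$\tau\partial_tv_1-\Delta v_1=\Delta v_2=\mu-f'(\rho),\qquad|\mu-f'(\rho)|\le c(|v_1|+|v_2|),\tag{6.1}$$
where we used the separation property in Theorem 2.2.

Assume that $v_1,v_2$ vanish in $B_{R_1}(x_0)\times(0,h)$, where $R_1<R_2$ and $\overline{B_{R_2}(x_0)}\subset\Omega$. For $t_0\in(0,h)$, put
$$q:=R_2-|x-x_0|-K(t-t_0)^2,$$
with $K$ so large that $q<0$ for $t=0$ and $t=h$. Let $\phi:=\exp(\kappa q)$ with a large fixed $\kappa$. For $\mathcal P=\tau\partial_t-\Delta$ and for $\mathcal P=\Delta$, the Carleman estimate
$$s^3\iint|v|^2\exp(2s\phi)\le c\iint|\mathcal Pv|^2\exp(2s\phi)$$
holds for all large $s$ and all smooth $v$ compactly supported in $\{R_1/2<|x-x_0|<R_2\}\times(0,h)$. See [19, Sect. 3] for the first operator. For the second, apply [15, Sect. 3] at each fixed time.

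Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,\delta]$ and $\chi=1$ on $[2\delta,\infty)$. By density, the estimates apply to $\chi(q)v_1$ and $\chi(q)v_2$. We add them and absorb the terms coming from (6.1). The commutators with $\chi(q)$ are supported in $\{q\le2\delta\}$, so
$$\iint\chi(q)^2(|v_1|^2+|v_2|^2)\exp(2s\phi)\le c\exp\big(2s\exp(2\kappa\delta)\big).$$
Letting $s\to\infty$, we see that $v_1=v_2=0$ where $q>2\delta$. As $\delta$ and $t_0$ are arbitrary, both functions vanish in $B_{R_2}(x_0)\times(0,h)$. By a chain of balls, they vanish in $\Omega\times(0,h)$. Then $y_0=r$, and (1.4) gives $f_\Gamma'(r)=f'(r)$. This contradicts the assumption and proves the claim.

**Reaching an active state.** We may now start from a regular state $y$ that is not constant in $\omega$. There is a divergence-free $u_0\in C_c^\infty(\omega)^3$ with $u_0\cdot\nabla y\ne0$, because such fields can be locally equal to any constant vector. The function $u_0\cdot\nabla y$ has compact support in $\omega$, so it is not constant. Hence $\int_\Omega y\,u_0\cdot\nabla\psi\ne0$ for some $\psi\in\mathcal D_0(\omega)$.

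For each of the stationary controls $u=0$ and $u=u_0$, the function $p(t):=(\rho(t),\psi-\tau\Delta\psi)$ has the continuous derivative
$$p'=\int_\Omega\big(\rho\,u\cdot\nabla\psi-\rho\,\Delta^2\psi+f'(\rho)\Delta\psi\big).$$
The two values of $p'(0)$ are different. So for one of these controls, $p(t)\ne0$ for all small $t>0$. By (2.8), the final state remains active if we cut off the control sufficiently close to the endpoints of $(0,t)$. ∎

We can now prove the main result.

**Theorem 6.2.** *Suppose that (A1)–(A3) hold, that $\tau_\Omega\ne\tau_\Gamma$, and that $\rho_0$ is not a homogeneous equilibrium. Let $T>0$, and let $\omega\subset\Omega$ be nonempty and open. Then, for every $\hat\rho\in C^0([0,T];\mathcal K)$ with $\hat\rho(0)=\rho_0$ and every $\varepsilon>0$, there is $u\in\mathcal U_\omega(T)$ such that the solution of (1.1)–(1.5) satisfies*
$$\max_{0\le t\le T}\|\rho(t)-\hat\rho(t)\|_{\mathcal H}\le\varepsilon.$$

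PROOF: Let $\Psi_t$ denote the evolution with $u=0$. Choose $N$ such that $\|\hat\rho(t)-\hat\rho(t')\|\le\varepsilon$ whenever $|t-t'|\le2T/N$. For $0\le k<N$, choose nonconstant regular states $y_k$ with $\|y_k-\hat\rho(kT/N)\|\le\varepsilon$. Finally, choose an integer $M$ so large that, with $h:=T/(NM)$, the state $\Psi_ty_k$ is nonconstant and within $\varepsilon$ of $y_k$ for all $t\le h$ and all $k$.

We use the following schedule. It begins with the transition $\rho_0\rightsquigarrow y_0$. The $k$-th block consists of $M$ free evolutions of length $h$, each starting from $y_k$. They are linked by transitions $\Psi_hy_k\rightsquigarrow y_k$. Consecutive blocks are linked by $\Psi_hy_k\rightsquigarrow y_{k+1}$. All these transitions exist by Lemma 6.1, and each joins two states at distance at most $4\varepsilon$.

By Remark 2.3, one control realizes this finite schedule with an error at most $\varepsilon$, and with a total transition time at most $T/N$. It belongs to $\mathcal U_\omega(T')$ for some $T'>T$. During the $k$-th block and the transition following it, the state stays within $7\varepsilon$ of $y_k$, and $kT/N\le t\le(k+2)T/N$. The same holds with $k=0$ during the initial transition. Hence $\|\rho(t)-\hat\rho(t)\|\le9\varepsilon$ on $[0,T]$.

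We restrict the control to $(0,T)$ and cut it off near $T$. By (2.8), this changes the state by as little as we wish. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

Next we return to the cost functional of [5], without the terms that track the chemical potential. For weights $\beta_i\ge0$ and square integrable targets, it reads $\mathcal J_0(\rho,\rho(T))+\frac{\beta_7}2\int_Q|u|^2$, where
$$\mathcal J_0(r,y):=\frac{\beta_3}2\int_Q|r-\hat\rho_Q|^2+\frac{\beta_4}2\int_\Sigma|r_\Gamma-\hat\rho_\Sigma|^2+\frac{\beta_5}2\int_\Omega|y-\hat\rho_\Omega|^2+\frac{\beta_6}2\int_\Gamma|y_\Gamma-\hat\rho_\Gamma|^2.$$

**Corollary 6.3.** *Under the assumptions of Theorem 6.2, the following holds.*

(i) *The final states $\rho(T)$ produced by controls in $\mathcal U_\omega(T)$ are dense in $\mathcal K$ for the norm of $\mathcal H$, and dense in $\mathcal K\cap\mathcal V$ for the norm of $\mathcal V$.*

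(ii) *We have*
$$\lim_{\beta_7\searrow0}\ \inf_{u\in\mathcal U_\omega(T)}\Big(\mathcal J_0(\rho,\rho(T))+\frac{\beta_7}2\int_Q|u|^2\Big)=\inf_{r\in L^2(0,T;\mathcal K),\ y\in\mathcal K}\mathcal J_0(r,y).$$
*In particular, this limit does not depend on $\omega$ or on the potentials.*

PROOF: Continuous paths in $\mathcal K$ with prescribed endpoints are dense in $L^2(0,T;\mathcal K)$. By Theorem 6.2, the pairs $(\rho,\rho(T))$ are therefore dense in $L^2(0,T;\mathcal K)\times\mathcal K$. This gives (ii) and the first part of (i).

For the second part, it suffices to approximate a regular state $y$. By Theorem 2.2, $\Psi_hy\to y$ in $\mathcal V$ as $h\to0$. Fix a small $h$, steer to states $y_n\to y$ in $\mathcal H$ at time $T-h$, and then switch off the control. By the smoothing property of subdifferential flows [2, Ch. III], the sets $\partial E(\Psi_hy_n)$ and $\partial E(\Psi_hy)$ contain elements of norm at most $c_h$. Now (2.5) shows that $\Psi_hy_n\to\Psi_hy$ in $\mathcal V$. ∎

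Our last result shows that the condition on the viscosities cannot be dropped.

**Theorem 6.4.** *Suppose that (A1)–(A3) hold with $\tau_\Omega=\tau_\Gamma$. Assume that $f_\Gamma'-f'$ is bounded, or that both potentials have the form (1.6). Then there is a constant $K$, independent of $T$ and of $u\in\mathcal X$, such that*
$$\|\rho(t)\|_{\mathcal V}\le K\quad\text{for all }t\in[0,T].$$
*Thus the reachable states lie in a compact subset of $\mathcal H$, and they are not dense in $\mathcal K$.*

PROOF: We test (1.1), (1.3) by $\rho$, so that the convective term vanishes. We then test (1.2), (1.4) by $\mathcal A\rho$. With $Y:=\|\rho\|_2^2+\tau a(\rho)$, we obtain
$$\tfrac12Y'+\|\mathcal A\rho\|_2^2+I=0,\qquad I:=\big((f'(\rho),f_\Gamma'(\rho_\Gamma)),\mathcal A\rho\big).$$
Since $|\rho|\le1$, both $Y$ and $\|\rho\|_{\mathcal W}$ are at most $c(1+\|\mathcal A\rho\|_2)$. It is enough to prove that
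$$I\ge-c(1+\|\mathcal A\rho\|_2),\tag{6.2}$$
for then $Y'+Y\le c$. The last assertion follows because $\mathcal K$ is closed and not compact.

If $f_\Gamma'-f'$ is bounded, then $I\ge a(f_1'(\rho),\rho)-c\|\mathcal A\rho\|_2$, and the convexity of $f_1$ gives (6.2).

**The logarithmic case.** Let $g(r):=\ln\frac{1+r}{1-r}$, and let $c_1,c_{1\Gamma}>0$ be the leading constants in (1.6). Integration by parts yields
$$I\ge c_1\int_\Omega g'(\rho)|\nabla\rho|^2+(c_{1\Gamma}-c_1)\int_\Gamma g(\rho)\partial_\nu\rho-c\|\mathcal A\rho\|_2.$$
We claim that, for every $\delta\in(0,1/2)$,
$$-c_\delta\|\rho\|_{\mathcal W}^{2/3}\le\int_\Gamma g(\rho)\partial_\nu\rho\le\frac1{(1-\delta)^2}\int_\Omega g'(\rho)|\nabla\rho|^2+c_\delta\|\rho\|_{\mathcal W}^{2/3}.\tag{6.3}$$
If $c_{1\Gamma}\ge c_1$, the first inequality implies (6.2). Otherwise the second one does, once $\delta$ is so small that $c_1-c_{1\Gamma}\le(1-\delta)^2c_1$.

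To prove (6.3), choose $s_0>0$ such that $(x,s)\mapsto x-s\nu(x)$ maps $\Gamma\times[0,s_0]$ injectively into $\overline\Omega$, with Jacobian at least $1-\delta$. For almost every $x\in\Gamma$, put
$$\phi(s):=\rho(x-s\nu(x)),\qquad q:=\partial_\nu\rho(x)=-\phi'(0),\qquad N:=\|\phi\|_{H^2(0,s_0)}.$$
We may assume that $q\ne0$. Since $|q|\le c_\delta N$, there is $\delta_1\in(0,\delta^2]$, independent of $\rho$ and $x$, such that $s_1:=\delta_1q^2/N^2\le s_0$.

On $[0,s_1]$ we have $|\phi'+q|\le\delta|q|$. So $\phi$ runs monotonically through a subinterval of $(-1,1)$ of length at least $|q|s_1/2$. Let $\phi(s_2)$ be its midpoint. As $|g(r)|\le c(1-|r|)^{-1/3}$, we have
$$|q\,g(\phi(s_2))|\le c|q|\,(|q|s_1)^{-1/3}\le c_\delta N^{2/3}.$$
Furthermore,
$$0\le q\big(g(\phi(0))-g(\phi(s_2))\big)=\int_0^{s_2}g'(\phi)\,|q|\,|\phi'|\le\frac1{1-\delta}\int_0^{s_0}g'(\phi)|\phi'|^2.$$
Combining these two estimates and integrating over $\Gamma$, we arrive at (6.3). ∎

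**Remark 6.5.** Since all states are bounded, Theorem 6.2 also holds in $L^p(\Omega)\times L^p(\Gamma)$ for every $p<\infty$. It fails for $p=\infty$ if $\Omega\setminus\overline\omega\neq\emptyset$. Indeed, a uniform limit of trajectories that is separated from $\pm1$ solves the uncontrolled equation
$$\partial_t(\rho-\tau\Delta\rho)=\Delta(-\Delta\rho+f'(\rho))$$
outside $\overline\omega$, in the sense of distributions.
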